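# A NOTE ON THE SHARPNESS OF SINGULAR VALUE BOUNDS FOR GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $(I-K)u=f$ in a complex Hilbert space, where the singular values of $K$ are bounded by given numbers $1>s_1\ge s_2\ge\cdots>0$. For fixed $s_1$, the largest possible $n$th GMRES residual is determined up to a factor $\exp(O(\log^{3/2}n))$. Within this factor it equals the best member of a new family of product bounds, and it is attained by a normal matrix. For balls of radius less than one in the Schatten classes, the worst case for large $n$ is found explicitly, up to a bounded factor.

**Key words.** GMRES method, superlinear convergence, singular values, lower bounds, logarithmic potentials

**AMS subject classifications.** 65F10, 47B06, 31A15

## 1. Introduction.

The superlinear convergence of Krylov subspace methods for $Au=f$, where $A=I-K$ is invertible and $K$ is compact, is usually quantified through the singular values $\sigma_j(K)$. Estimates involving the sums $\sum\sigma_j(K)^p$ are due to Winther [16] for conjugate gradients, and to Kerkhoven and Saad [9] and Nevanlinna [12] for nonsymmetric problems; see also [8]. For $\|f\|=1$, Moret [11] proved that the GMRES residuals satisfy

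$$\|r_n\|\le\prod_{j\le n}\sigma_j(K)\,\sigma_j(A^{-1}).\tag{1.1}$$

Blechta [4, Lemma 4.3] replaced the right-hand side by $\prod_{j\le n}\sigma_j(I-\lambda A^{-1})$, with $\lambda$ arbitrary.

Suppose that we only know that $\sigma_j(K)\le s_j$ for $j\le n$, where $1>s_1\ge\cdots\ge s_n>0$. (If $s_1\ge1$, these data do not guarantee that $A$ is invertible.) Let $G_n$ be the supremum of $\|r_n\|$ over all such $K$ and all unit vectors $f$. Since $\sigma_j(A^{-1})\le1/(1-s_j)$, estimate (1.1) gives

$$G_n\le\prod_{j\le n}\frac{s_j}{1-s_j}.\tag{1.2}$$

The familiar example of a weighted shift has a residual of order $s_1\cdots s_n$. The gap between the two can be exponential in $n$.

We determine $G_n$, for every such sequence, up to a factor $\exp(O(\log^{3/2}N))$, where $N=10n/(1-s_1)$. In section 2 the function $s/(1-s)$ in (1.2) is embedded in a family of functions, each giving a product bound. In section 3 we prove the main result: the best of these bounds is attained, within the stated factor, by a diagonal matrix depending on $n$. Thus nonnormality adds little to the worst case, in contrast with what happens when the eigenvalues are prescribed [5].

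Section 4 contains explicit consequences. We estimate $\log(G_n/(s_1\cdots s_n))$ from both sides. We show that, for $\|K\|<1$, summability of the singular values is exactly the condition that guarantees $\|r_n\|=O(\sigma_1(K)\cdots\sigma_n(K))$. We also find the worst case under the constraint $\sum\sigma_j(K)^p\le c^p<1$, for large $n$ and up to a bounded factor.

Logarithmic potentials were applied to superlinear convergence by Beckermann and Kuijlaars [3], for Hermitian matrices with a given eigenvalue distribution. Here the spectrum is not given. Our lower bound also uses a discrepancy argument of Phillips and Tai [13].

## 2. A family of product bounds.

Let $K$ be a compact operator on a complex Hilbert space, with $A=I-K$ invertible, and write $\sigma_j=\sigma_j(K)$. We always take $\|f\|=1$ and a zero initial guess. Then $\|r_n\|$ is the minimum of $\|P(K)f\|$ over the polynomials with $\deg P\le n$ and $P(1)=1$.

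Set $W^{(n)}=\operatorname{span}\{f,Kf,\ldots,K^{n-1}f\}$. If $\dim W^{(n+1)}\le n$, then $r_n=0$, so we may assume that $\dim W^{(n+1)}=n+1$. In particular $\sigma_n>0$. The orthonormal Arnoldi vectors are $t_{j+1}=\varphi_j(K)f$, where $\deg\varphi_j=j$ and $\varphi_0=1$. Expanding $P$ in these polynomials gives

$$\|r_n\|^{-2}=\sum_{0\le j\le n}|\varphi_j(1)|^2.\tag{2.1}$$

Let $\mathcal M$ be the set of Borel probability measures on the closed unit disc. For $\kappa\in\mathcal M$ and $0\le s<1$, we define

$$U_\kappa(\zeta)=\int\log|z-\zeta|\,d\kappa(z),\qquad \chi_\kappa(\zeta)=U_\kappa(\zeta)-\log|1-\zeta|,\qquad \psi_\kappa(s)=\max_{|\zeta|=s}e^{\chi_\kappa(\zeta)}.$$

The unit mass at $0$ gives $\psi_\kappa(s)=s/(1-s)$. The unit mass at $1-\lambda$ gives the scalar counterpart of Blechta's operator $I-\lambda A^{-1}$. We refer to [14] for the standard properties of subharmonic functions.

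LEMMA 1. *For $0<s<1$, $\log\psi_\kappa(s)$ is a nondecreasing convex function of $\log s$, and $\psi_\kappa(s)\ge s$. Moreover,*

$$e^{\chi_\kappa(\zeta)}\le\frac{2|\zeta|}{s\,|1-\zeta|}\,\psi_\kappa(s)\qquad(|\zeta|\ge s,\ \zeta\ne1).\tag{2.2}$$

*Proof.* The function $\chi_\kappa$ is subharmonic in the unit disc, and its mean on $|\zeta|=s$ is $\int\log\max(s,|z|)\,d\kappa\ge\log s$. This gives the first two assertions. Since $U_\kappa(\zeta)-\log|\zeta|$ is a subharmonic function of $1/\zeta$, the maximum principle gives (2.2). ∎

LEMMA 2. *Let $P$ be a polynomial of degree $n\ge1$, let $\varepsilon>0$ with $|P(1)|\neq\varepsilon$, and let $z_1(w),\ldots,z_n(w)$ be the zeros of $P-w$. Then, for every $\kappa\in\mathcal M$,*

$$\log\frac{\varepsilon}{\max(|P(1)|,\varepsilon)}\le\sup_{|w|=\varepsilon}\sum_{j\le n}\chi_\kappa(z_j(w)).$$

*Proof.* The sum equals $\int\log|P(z)-w|\,d\kappa(z)-\log|P(1)-w|$. Its mean over $|w|=\varepsilon$ is

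$$\int\log\max(|P(z)|,\varepsilon)\,d\kappa(z)-\log\max(|P(1)|,\varepsilon),$$

and the integral is at least $\log\varepsilon$. ∎

For nonincreasing $n$-tuples $x\ge0$ and $y>0$, we write $x\prec y$ if $x_1\cdots x_k\le y_1\cdots y_k$ for all $k\le n$. This implies $\sum g(x_j)\le\sum g(y_j)$ whenever $g(s)$ is nondecreasing and convex in $\log s$ (see [7, sect. 3.3]).

LEMMA 3. *For every $w\in\mathbb C$, the zeros of $\varphi_n-w$, ordered by decreasing modulus, satisfy*

$$(|z_1(w)|,\ldots,|z_n(w)|)\prec\big(\sqrt{1+|w|^2}\,\sigma_1,\ \sigma_2,\ldots,\sigma_n\big).$$

*Proof.* Let $J_w:W^{(n+1)}\to W^{(n)}$ fix $W^{(n)}$ and map $t_{n+1}$ to $wt_1$. Its singular values are $\sqrt{1+|w|^2},1,\ldots,1$. Set $K_w=J_wK_{|W^{(n)}}$. For $\deg P\le n$ we have $P(K_w)f=J_wP(K)f$. Hence $f$ is cyclic for $K_w$ and $(\varphi_n(K_w)-w)f=0$, so the $z_j(w)$ are the eigenvalues of $K_w$.

By Weyl's inequality, $|z_1(w)\cdots z_k(w)|\le\prod_{j\le k}\sigma_j(K_w)$. By Horn's inequality, the last product is at most $\prod_{j\le k}\sigma_j(J_w)\sigma_j$. Both inequalities are in [7, sect. 3.3]. ∎

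THEOREM 1. *If $\|K\|<1$, then for all $n\ge1$ and all $\kappa\in\mathcal M$,*

$$\|r_n\|\le6\,(1-\|K\|)^{-3/2}\prod_{j\le n}\psi_\kappa(\sigma_j).\tag{2.3}$$

*For any compact $K$ with $I-K$ invertible, there is a constant $C_{K,f}$, independent of $n$ and $\kappa$, such that*

$$\|r_n\|\le C_{K,f}\prod_{j\le n}\psi_\kappa(\min(\sigma_j,1/2)).\tag{2.4}$$

*Proof.* Let $\varepsilon=\sqrt{1-\sigma_1}$ and $a=\sigma_1\sqrt{1+\varepsilon^2}$. Then $1-a\ge(1-\sigma_1)/2$. By Lemma 3, the zeros of $\varphi_n-w$ lie in $|z|\le a$ when $|w|=\varepsilon$. From (2.1) and Lemmas 1–3,

$$\|r_n\|\le\frac1{\max(|\varphi_n(1)|,\varepsilon)}\le\varepsilon^{-1}\psi_\kappa(a)\prod_{2\le j\le n}\psi_\kappa(\sigma_j).$$

By (2.2), $\psi_\kappa(a)\le4\sqrt2\,(1-\sigma_1)^{-1}\psi_\kappa(\sigma_1)$. This proves (2.3).

In (2.4), finitely many values of $n$ can be absorbed in the constant, because $\psi_\kappa(s)\ge s$. So let the system $\{t_j\}$ be infinite, and let $K'$ be the restriction of $K$ to its closed span. The operator $I-K'$ is injective, hence invertible. By compactness, the operators $K_w$, extended by zero, tend to $K'$ in norm as $n\to\infty$, uniformly for $|w|=1$. Therefore there is $d>0$ such that $|1-z_j(w)|\ge d$ for all $j$, all $|w|=1$ and all large $n$. Put

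$$g(s)=\log\psi_\kappa(\min(s,1/2))+M\log^+(2s).$$

By (2.2), $\psi_\kappa(3/4)\le12\,\psi_\kappa(1/2)$. Thus, for $M\ge\log12/\log(3/2)$, the function $g$ is convex in $\log s$, with slope between $0$ and $M$, and $\chi_\kappa(\zeta)\le g(|\zeta|)$ for $|\zeta|\le3/4$. If $M$ is large enough in terms of $d$, then (2.2) extends this inequality to all $\zeta$ with $|1-\zeta|\ge d$. Lemmas 2 and 3, with $\varepsilon=1$, now give

$$\log\|r_n\|\le M\log\sqrt2+\sum_{j\le n}g(\sigma_j).$$

Since $\sum_{j\ge1}\log^+(2\sigma_j)$ is finite, (2.4) follows. ∎

## 3. A matching lower bound.

We now fix $1>s_1\ge\cdots\ge s_n>0$ and set

$$B_n=\inf_{\kappa\in\mathcal M}\prod_{j\le n}\psi_\kappa(s_j),\qquad N=\frac{10n}{1-s_1},\qquad \Gamma_j=\{\zeta:|\zeta|=s_j\}.$$

In this section $C$ denotes positive absolute constants. We shall obtain by duality a probability measure on each circle $\Gamma_j$, and then replace each measure by a single point. After a small perturbation, these points will be the eigenvalues of the example.

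The first lemma is a form of a result of Liesen and Tichý [10].

LEMMA 4. *Let $Q$ be a polynomial of degree $n$ with simple zeros $\lambda_1,\ldots,\lambda_n$ in $0<|z|\le s<1$, and set*

$$S(Q)=\frac1{|Q(0)|}+\sum_{j\le n}\frac1{|\lambda_jQ'(\lambda_j)|}.$$

*For $K=\operatorname{diag}(0,\lambda_1,\ldots,\lambda_n)$ there is a unit vector $f$ such that $\|r_n\|\ge(1-s)/(|Q(1)|\,S(Q))$.*

*Proof.* Let $\lambda_0=0$, and let $\ell_0,\ldots,\ell_n$ be the moduli at $z=1$ of the Lagrange basis polynomials for the nodes $\lambda_0,\ldots,\lambda_n$. Their sum $\ell$ is at most $|Q(1)|S(Q)/(1-s)$. Take $f_j=\sqrt{\ell_j/\ell}$. If $\deg P\le n$ and $P(1)=1$, then $1\le\sum\ell_j|P(\lambda_j)|\le\ell\,\|P(K)f\|$. ∎

Next we regularize the logarithm. Let $\tau=1-N^{-3}$ and $\eta=2N^{-2}$. For $\zeta\ne0$, put $v=z/\zeta$ if $|z|\le|\zeta|$, and $v=\zeta/z$ otherwise. Define the continuous kernels

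$$\Lambda(z,\zeta)=-\log|1-\tau v|,\qquad L(z,\zeta)=\log\max(|z|,|\zeta|)-\Lambda(z,\zeta).$$

Since $|1-\tau v|^2-\tau|1-v|^2=(1-\tau)(1-\tau|v|^2)\ge0$, we have

$$L(z,\zeta)\ge\log|z-\zeta|-1/N.\tag{3.1}$$

If $|z-\zeta|\ge\eta|\zeta|$, then $|1-v|\ge\eta/(1+\eta)\ge N^{-2}$. As $|1-\tau v|\le|1-v|+N^{-3}$, it follows that

$$L(z,\zeta)\le\log|z-\zeta|+1/N\qquad\text{for }|z-\zeta|\ge\eta|\zeta|.\tag{3.2}$$

LEMMA 5 (a standard consequence of Banaszczyk's theorem [2]; see also [13]). *Let $a_1,\ldots,a_M$, with $M\ge2$, and $b_1,\ldots,b_m$ lie in the unit ball of a Euclidean space. Then there are signs $\epsilon_l=\pm1$ such that*

$$\max_{i\le M}\Big|\Big\langle a_i,\sum_{l\le m}\epsilon_lb_l\Big\rangle\Big|\le C\sqrt{\log M}.$$

The following proof adapts the halving argument of [13], so as to keep exactly one point on each circle.

LEMMA 6. *Given probability measures $\mu_j$ on $\Gamma_j$, there are points $\zeta_j\in\Gamma_j$ such that, for all $z\in\mathbb C$,*

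$$\Big|\sum_{j\le n}\Big(L(z,\zeta_j)-\int L(z,\zeta)\,d\mu_j(\zeta)\Big)\Big|\le C\log^{3/2}N.$$

*Proof.* Since $|\zeta|$ is constant on $\Gamma_j$, we may replace $L$ by $\Lambda$. There is nothing to prove for $z=0$, so write $z=e^{x+iy}$. If $|x-\log s_j|>\log N$ for every $j$, then $|\Lambda(z,\cdot)|\le2/N$ on all the circles, and the estimate holds for any choice of points. The remaining set of pairs $(x,y)$, with $0\le y\le 2\pi$, has an $N^{-4}$-net $X$ with at most $N^C$ elements. The kernel $\Lambda$ is Lipschitz in $(x,y)$ with constant $N^3$. Hence it suffices to treat $z\in X$.

For $\zeta=e^{x'+iy'}$ we have

$$\Lambda(z,\zeta)=\sum_{l\ge1}\frac{\tau^l}{l}\,e^{-l|x-x'|}\cos l(y-y').$$

Each term is a positive semidefinite kernel. On any finite set of nonzero points we can therefore write $\Lambda(z,\zeta)=\langle\xi(z),\xi(\zeta)\rangle$, with real vectors satisfying $\|\xi(z)\|^2=\Lambda(z,z)=3\log N$.

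With a total error at most $1$ on $X$, replace each $\mu_j$ by the uniform measure on a list of $2^k$ points of $\Gamma_j$. Here $k$ is large and independent of $j$, and repetitions are allowed. Suppose that every list has $2^i$ points, with $i\ge1$. Split each list into pairs $(\zeta,\zeta')$, keep one point of each pair, and double its weight. The quantity $\sum_j\int\Lambda(z,\cdot)\,d\mu_j$ changes by

$$2^{-i}\Big\langle\xi(z),\sum\pm\big(\xi(\zeta)-\xi(\zeta')\big)\Big\rangle,$$

where the sum runs over the pairs of all the lists, and the signs record the choices. By Lemma 5 the signs can be chosen so that the change has modulus at most $C2^{-i}\log^{3/2}N$ throughout $X$. Doing this for $i=k,\ldots,1$ and adding the errors completes the proof. ∎

LEMMA 7. *There are points $\zeta_j\in\Gamma_j$ such that $\omega(z)=\prod_{j\le n}(z-\zeta_j)$ satisfies*

$$|\omega(z)|\ge m:=|\omega(1)|\,B_n\exp(-C\log^{3/2}N)\tag{3.3}$$

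*at every point of the closed unit disc outside $D=\bigcup_{j\le n}\{z:|z-\zeta_j|<\eta s_j\}$.*

*Proof.* For $\kappa\in\mathcal M$ and $\mu=(\mu_1,\ldots,\mu_n)$ as in Lemma 6, set

$$J(\kappa,\mu)=\sum_{j\le n}\iint\big(L(z,\zeta)-L(1,\zeta)\big)\,d\kappa(z)\,d\mu_j(\zeta).$$

Given $\kappa$, let $\mu_j$ be the unit mass at a maximum point of $\chi_\kappa$ on $\Gamma_j$. Since $1-s_1>\eta$, inequality (3.2) applies at $z=1$. Together with (3.1) it gives $J(\kappa,\mu)\ge\log B_n-1$.

The function $J$ is affine and weak-\* continuous in each argument, and both arguments range over compact convex sets. By the minimax theorem [15], a single $\mu$ satisfies $J(\kappa,\mu)\ge\log B_n-1$ for all $\kappa$. We apply Lemma 6 to this $\mu$ and take for $\kappa$ the unit mass at $z$. This yields

$$\sum_{j\le n}\big(L(z,\zeta_j)-L(1,\zeta_j)\big)\ge\log B_n-C\log^{3/2}N\qquad(|z|\le1).$$

For $z\notin D$, use (3.2) at $z$ and (3.1) at $1$. ∎

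THEOREM 2. *For every $n\ge1$ and all $1>s_1\ge\cdots\ge s_n>0$, with $N=10n/(1-s_1)$,*

$$\exp(-C\log^{3/2}N)\,B_n\le G_n\le6\,(1-s_1)^{-3/2}B_n.\tag{3.4}$$

*The lower bound holds even if $K$ is restricted to complex diagonal matrices of order $n+1$.*

*Proof.* The upper bound follows from (2.3). For the lower bound, take $\omega$, $m$ and $D$ from Lemma 7. The closure of $D$ lies in $0<|z|<1$, so $|\omega(0)|\ge m$ and $|\omega(1)|\ge m$.

For $|w|<m/2$, no zero of $\omega-w$ lies on $\partial D$. By continuity in $w$, these zeros $\lambda_j(w)$ can be numbered so that $\lambda_j(w)$ and $\zeta_j$ belong to the same component of $D$. On each of the $n$ discs forming $D$, the function $\log|z|$ varies by at most $3\eta$. Consequently

$$|\lambda_j(w)|\le\rho s_j,\qquad\rho=e^{3n\eta}.$$

The substitution $w=\omega(z)$ in an area integral gives

$$\int_{|w|<m/2}\sum_{j\le n}|\lambda_j\omega'(\lambda_j)|^{-2}\,d^2w\le\int_D|z|^{-2}\,d^2z\le4\pi n\eta^2.$$

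Hence there is $w$, with $|w|<m/2$, for which the zeros are simple and the integrand is at most $16n\eta^2/m^2$. By the Cauchy–Schwarz inequality,

$$\sum_{j\le n}|\lambda_j\omega'(\lambda_j)|^{-1}\le4n\eta/m\le1/m.$$

Let $Q(z)=\omega(\rho z)-w$. Since $|Q(0)|\ge m/2$, we have $S(Q)\le3/m$. Since $\rho-1\le6n\eta$, we also have

$$|Q(1)|\le|\omega(1)|\exp\Big(\frac{6n^2\eta}{1-s_1}\Big)+\frac m2\le2|\omega(1)|.$$

The zeros $\lambda_j/\rho$ of $Q$ have moduli at most $s_j$. Thus Lemma 4 provides a diagonal matrix with $\sigma_j(K)\le s_j$, and a unit vector $f$, for which

$$\|r_n\|\ge\frac{(1-s_1)\,m}{6\,|\omega(1)|}\ge N^{-1}B_n\exp(-C\log^{3/2}N).$$

Enlarging $C$ gives (3.4). ∎

## 4. Explicit estimates.

We have no closed formula for $B_n$ in general. However, its excess over $s_1\cdots s_n$ is governed by the deviation of the $s_j$ from their geometric mean.

THEOREM 3. *Let $1>s_1\ge\cdots\ge s_n>0$, $\gamma=(s_1\cdots s_n)^{1/n}$ and $\Delta_n=\sum_{j\le n}|s_j-\gamma|$. Then*

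$$\frac{\Delta_n}2\le\log\frac{B_n}{s_1\cdots s_n}\le\frac{4\Delta_n}{1-s_1}.$$

*Proof.* For $\kappa\in\mathcal M$, set $E(s)=\log(\psi_\kappa(s)/s)$. Given $0<t\le s<1$, apply Lemma 2 with $P(z)=z(z-s+t)$ and $\varepsilon=st<P(1)$. For $|w|=\varepsilon$, the two zeros of $P-w$ lie in $|z|\le s$, and their product has modulus $st$. Thus $(|z_1|,|z_2|)\prec(s,t)$, and

$$E(s)+E(t)\ge-\log(1-s+t)\ge s-t.$$

By convexity, $\sum E(s_j)\ge nE(\gamma)$. Hence $2\sum E(s_j)\ge\sum(E(s_j)+E(\gamma))\ge\Delta_n$. This is the lower bound.

For the upper bound, start from the harmonic measure of the disc $|z|<\gamma$ at the point $\gamma^2$. Its potential is $\log|\zeta-\gamma^2|$ outside this disc and $\log(\gamma|1-\zeta|)$ inside. The measure dominates $a=(1-\gamma)/(1+\gamma)$ times the uniform probability measure on the circle. Let $\kappa$ be obtained by moving that uniform part to the origin. Then

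$$\psi_\kappa(s)=\gamma(s/\gamma)^a\quad(s\le\gamma),\qquad\psi_\kappa(s)=\frac{s-\gamma^2}{1-s}\quad(s\ge\gamma).$$

For the second formula, note that $(\zeta-\gamma^2)/(1-\zeta)$ is a real Möbius map, so only $\zeta=\pm s$ need be compared. It follows that $E(s)\le2\gamma\log(\gamma/s)$ for $s\le\gamma$, and $E(s)\le2(s-\gamma)/(1-s)$ for $s\ge\gamma$. It remains to observe that

$$\gamma\sum_{s_j<\gamma}\log(\gamma/s_j)=\gamma\sum_{s_j>\gamma}\log(s_j/\gamma)\le\Delta_n.\qquad∎$$

For example, let $s_j=cj^{-\alpha}$ with $c,\alpha\in(0,1)$. By Theorems 2 and 3, $\log(G_n/(s_1\cdots s_n))$ has exact order $n^{1-\alpha}$, which is the order allowed by (1.2). For $s_j=1/\log(j+2)$ the exact order is $n/\log^2n$, whereas (1.2) allows $n/\log n$. In both cases Theorem 2 identifies this logarithm with a relative error tending to zero.

The matrices in Theorem 2 depend on $n$. The next example is a single operator.

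THEOREM 4. *Let $1>s_1\ge s_2\ge\cdots>0$ and $s_j\to0$. The sequence $\|r_n\|/(s_1\cdots s_n)$ is bounded for every $K$ with singular values $s_j$ and every unit vector $f$ if and only if $\sum s_j<\infty$.*

*Proof.* Sufficiency follows from (1.2). Suppose that $\sum s_j=\infty$, and let $n_0=0$. Given an even $n_{k-1}$, choose $M$ so that the next $M$ terms $s_j$ have sum at least $2$. Then choose an even $n_k\ge n_{k-1}+2M$ so that the last $M$ terms up to $s_{n_k}$ have sum at most $1$. Pair these two groups of terms with each other, and pair the other terms with indices in $(n_{k-1},n_k]$ arbitrarily.

List the pairs block after block as $(x_i,y_i)$, with $x_i\ge y_i$. Set $a_i=\sqrt{x_iy_i}$ and $b_i=x_i-y_i$, so that $\sum b_i=\infty$. On an orthonormal basis $\{t_j\}$, define $f=t_1$ and

$$Kt_{2i-1}=a_it_{2i},\qquad Kt_{2i}=b_it_{2i}+a_it_{2i+1}.$$

This operator is the direct sum of the matrices $\begin{pmatrix}a_i&b_i\\0&a_i\end{pmatrix}$, followed by the isometric shift. The $i$th matrix has singular values $x_i$ and $y_i$, so $\sigma_j(K)=s_j$. Moreover,

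$$\varphi_{2i-1}(1)=\varphi_{2i-2}(1)/a_i,\qquad\varphi_{2i}(1)=(1-b_i)\,\varphi_{2i-1}(1)/a_i.$$

The successive ratios tend to infinity, so (2.1) gives $\|r_n\|\varphi_n(1)\to1$. Along $n=n_k$ we conclude that

$$\frac{\|r_n\|}{s_1\cdots s_n}\sim\prod_{i\le n/2}(1-b_i)^{-1}\to\infty.\qquad∎$$

Finally, we consider the constraint used in the classical estimates. Here the gap between the two bounds stays bounded.

THEOREM 5. *Fix $p>0$ and $0<c<1$. Let $G_{n,p}$ be the supremum of $\|r_n\|$ over all unit vectors $f$ and all $K$ with $\sum_j\sigma_j(K)^p\le c^p$. For all sufficiently large $n$,*

$$\tfrac13\,q^n\le G_{n,p}\le6\,(1-c)^{-3/2}q^n,$$

*where $q=q(n)$ is the smallest positive root of*

$$q^p(1-q^2)=c^p/n.\tag{4.1}$$

*Proof.* Note that $q\to0$ as $n\to\infty$. Set

$$\beta=q(1-q^2)^{2/p},\qquad F(w)=\beta w^{-1}(1-qw)^{-2/p},$$

so that $F(q)=1$. We have $F(w)/\beta=1/w+h(w)$, where $h$ is analytic and tends to zero uniformly on $|w|\le3$. Therefore

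$$F(w)-F(v)=\beta\Big(\frac1w-\frac1v\Big)T(w,v),\qquad T(w,v)=1-wv\,\frac{h(w)-h(v)}{w-v},\tag{4.2}$$

and $T\to1$ uniformly for $|w|,|v|\le2$. For large $n$, then, $F$ maps the unit disc conformally onto the exterior of an analytic Jordan curve. The interior $\Omega$ of this curve contains $0$ and lies in $|z|\le2\beta<c$. On the unit circle $|F|^p=\beta^p|1-qw|^{-2}$, and by (4.1) the mean of this function is $c^p/n$.

*Lower bound.* Let $v_1,\ldots,v_n$ be the roots of $v^n=-1$. Put $\lambda_j=F(v_j)$ and $Q(z)=\prod(z-\lambda_j)$. The Fourier series of the Poisson kernel gives

$$\sum_{j\le n}|\lambda_j|^p=c^p\,\frac{1-q^n}{1+q^n}\le c^p.$$

Since $T(w,0)=1$, and $\sum_jv_j^l=0$ unless $n$ divides $l$, Cauchy's estimates give $\sum_j\log T(w,v_j)=O(n2^{-n})$ uniformly for $|w|\le1$. Thus (4.2) yields, uniformly in $j$,

$$|Q(1)|\sim(\beta/q)^n,\qquad|\lambda_jQ'(\lambda_j)|\sim n\beta^n.$$

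Also $|Q(0)|=\beta^n(1+q^n)^{-2/p}$. Hence $S(Q)\sim2\beta^{-n}$, and Lemma 4 gives $\|r_n\|\ge(\frac12-o(1))q^n$.

*Upper bound.* We construct $\kappa$ by matching gradients on $\partial\Omega$, as is done in equilibrium problems with a point charge (cf. [1]). For $z=F(w)$ with $|w|\le1$, set

$$R(w)=\frac{w}{(w-q)(1-qw)},\qquad Z(z)=bp\beta^p\,\frac{R(w)}z.$$

Outside $\Omega$, the function $Z$ is $O(z^{-2})$ at infinity and has only one pole, which is simple and located at $1$. As $F'(q)<0$, we can choose $b>0$ so that the residue is $-1$. Then $\chi(z)=\operatorname{Re}\int_\infty^zZ$ is single-valued outside $\Omega$.

On $\partial\Omega$ we have $Z=bp|z|^p/z$, which says that $\chi$ and $b|z|^p$ have the same gradient there. So $\chi=a+b|z|^p$ on $\partial\Omega$ for some constant $a$, and we extend $\chi$ to $\Omega$ by this formula. The function $\chi+\log|1-z|$ has distributional Laplacian $bp^2|z|^{p-2}\mathbf 1_\Omega$, and equals $\log|z|+o(1)$ at infinity. Hence $\chi=\chi_\kappa$ for a probability measure $\kappa$ on $\Omega$.

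By Jensen's formula, the mean of $\log|F(w)-z|$ on $|w|=1$ is $\log\beta$ for $z\in\Omega$, and $\log(\beta/q)$ for $z=1$. Averaging $\chi(F(w))$ therefore gives

$$a+bc^p/n=\log q.\tag{4.3}$$

We claim that

$$\log\psi_\kappa(s)\le a+bs^p\qquad(0\le s\le c).\tag{4.4}$$

The angular derivative of $\chi$ vanishes in $\Omega$ and equals $-bp\beta^p\operatorname{Im}R(w)$ outside. If $\operatorname{Im}z>0$, then $\operatorname{Im}w<0$, and the identity $1/R(w)=1+q^2-q(w+1/w)$ shows that $\operatorname{Im}R(w)\ge0$. By symmetry about the real axis, $\log\psi_\kappa(s)=\chi(s)$. In particular, (4.4) is an equality for $s\le F(1)$.

For $F(1)<s\le c$, write $s=F(w)$ with $q<w<1$. Since $wF(w)\ge qF(q)=q$, we have $w\ge q/c$. Now

$$s\frac{d}{ds}\big(\chi(s)-bs^p\big)=bp\beta^p\big(R(w)-w^{-p}(1-qw)^{-2}\big).$$

This is nonpositive precisely when

$$\frac qw\cdot\frac{1-w^{p+2}}{1-w^p}\le1.$$

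The second fraction is at most $1+C_pw^p$, where $C_p=\max(1,2/p)$. So the left side is at most $c(1+C_pq^{p/2})$ if $w\le\sqrt q$, and at most $(1+C_p)\sqrt q$ otherwise. Both are less than $1$ for large $n$, which proves (4.4). The upper bound follows from (2.3), (4.4) and (4.3). ∎

By (4.1),

$$q^n=(cn^{-1/p})^n\exp\Big((1+o(1))\,\frac{c^2}{p}\,n^{1-2/p}\Big).$$

Hence $G_{n,p}/(cn^{-1/p})^n$ is bounded if and only if $p\le2$. For $p=2$, the root of (4.1) coincides with the limiting rate found by Güttel and Nyman [6] for flexible GMRES with inner tolerance $c/\sqrt n$. We do not know whether, for general sequences, the factor $\exp(-C\log^{3/2}N)$ in (3.4) can be replaced by a constant depending only on $s_1$.

## REFERENCES

[1] F. Balogh, M. Bertola, S.-Y. Lee, and K. D. T.-R. McLaughlin, *Strong asymptotics of the orthogonal polynomials with respect to a measure supported on the plane*, Comm. Pure Appl. Math., 68 (2015), pp. 112–172.

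[2] W. Banaszczyk, *Balancing vectors and Gaussian measures of n-dimensional convex bodies*, Random Structures Algorithms, 12 (1998), pp. 351–360.

[3] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 436–447.

[5] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[6] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, preprint, arXiv:2604.27971, 2026.

[7] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, Cambridge, 1991.

[8] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

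[9] T. Kerkhoven and Y. Saad, *On acceleration methods for coupled nonlinear elliptic systems*, Numer. Math., 60 (1992), pp. 525–548.

[10] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[11] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[12] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[13] J. M. Phillips and W. M. Tai, *Near-optimal coresets of kernel density estimates*, arXiv:1802.01751, 2018.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[15] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[16] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.
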